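# A Short Proof of Linear Convergence for Strongly Convex Learning with Feature Partitioned Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Geng, Xu and Lai save communication in feature partitioned learning by reusing a gradient while the iterate stays close to the point where it was computed. Their main result is a linear convergence bound for geometrically decaying thresholds, when the loss is $\mu$-strongly convex and $L$-smooth and the penalty is convex. We give a short, self-contained proof with the same constants. It evaluates the assumed quadratic bounds at two auxiliary points, and needs neither cocoercivity, nor Lipschitz continuity of the gradient, nor a separate contraction estimate for the exact step. Under the same assumptions, it also gives the same bound for thresholds that are $\sqrt{L/\mu}$ times larger. Finally, a least squares example shows that their companion bound on the number of exact updates is false as stated.**

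***Index Terms*—Distributed learning, Feature partitioned data, Inexact update, Proximal gradient method**

## I. Introduction

When the features of a dataset are spread over several machines, each gradient evaluation requires communication [1], [2]. Reusing old gradients is a natural remedy, which has also been studied for data partitioned by samples [3]. Zhang, Geng, Xu and Lai [1] decide when to reuse a gradient by comparing the displacement of the iterate with a threshold. For a smooth, strongly convex loss and a convex penalty, their main result [1, Proposition 1] gives explicit thresholds under which the iterates converge linearly. Their paper does not include a proof.

The shortest route to this result that we know in the literature is the inexact proximal gradient analysis of Schmidt, Le Roux and Bach [4, Proposition 3]. It splits a step into an exact step and an error. Besides the nonexpansiveness of the proximity operator, it needs two facts about the loss:

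1. The exact gradient step contracts distances by the sharp factor $1-\mu/L$.
2. The gradient is $L$-Lipschitz, which bounds the error.

Neither fact is among the assumptions of [1]. They are usually derived through cocoercivity or interpolation inequalities; see [5, Theorems 2.1.5 and 2.1.12] and [6, Theorem 3.1]. The more elementary function value argument, as in [7, Theorem 8.5], gives only the factor $\sqrt{(L-\mu)/(L+\mu)}$ for an exact step. This is too weak to cover all the thresholds allowed in [1].

Our observation is that the step need not be split. A stale gradient is the exact gradient of a translated loss. If we test the assumptions at two points translated by the same vector, a single inequality handles contraction and staleness together.

Two ingredients come from earlier work. Adding four quadratic bounds so that the function values cancel is a device used by Wachsmuth and Wachsmuth [8, Lemma 2.1] to prove Lipschitz continuity of a gradient. The underlying identity is the three-point identity for Bregman distances [9], used twice. Our contribution is the choice of the two points, which makes this device bound the whole stale step. That a shift of the query point can be treated as an error quadratic in the shift is known from Devolder, Glineur and Nesterov [10], at the price of worse constants $\mu$ and $L$.

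Section II recalls the assumptions and the algorithm. Section III proves the convergence bound and extends it to larger thresholds. Section IV gives a counterexample to the bound on exact updates in [1, Proposition 2], and Section V concludes.

## II. Algorithm

The problem is
$$
\min_{\beta\in\mathbb R^d}\ \mathcal L(\beta)+\mathcal R(\beta), \tag{1}
$$
where $\mathcal L,\mathcal R:\mathbb R^d\to\mathbb R$ are the loss and the penalty. For differentiable $\mathcal L$, write
$$
B(u,v):=\mathcal L(u)-\mathcal L(v)-\langle\nabla\mathcal L(v),u-v\rangle .
$$

**Assumption 1.** *The loss is differentiable, and there are constants $0<\mu\le L$ such that, for all $u,v$,*
$$
\frac{\mu}{2}\|u-v\|^2\le B(u,v)\le\frac L2\|u-v\|^2. \tag{2}
$$

**Assumption 2.** *The penalty is convex.*

**Remark 1.** These are Assumptions 1 and 2 of [1], where $\mu$ is written $\mu_{\mathcal L}$. That paper also takes $\mathcal R$ to be separable across machines. Separability lets the machines compute their blocks of an update in parallel, and plays no role in our proof.

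Let $\beta^*$ be the unique minimizer of (1), and let $\kappa:=\mu/L\in(0,1]$. The step from $x$ that uses the gradient at $z$ is
$$
P(x,z):=\operatorname*{argmin}_{u}\ \langle\nabla\mathcal L(z),u\rangle+\frac L2\|u-x\|^2+\mathcal R(u).
$$
With the blocks of all machines assembled into one vector, the method reads as follows.

**Algorithm 1** (Algorithm 2 of [1]). Given $\beta_0$ and thresholds $\epsilon_k\ge0$, set $k=0$ and repeat the following until stopped.

- *Exact update.* If $k=0$ or $\|\beta_k-\beta_{k-1}\|>\epsilon_k$, set $\beta_{k+1}=P(\beta_k,\beta_k)$ and increase $k$ by one.
- *Inexact updates.* Otherwise set $\beta_{\rm fixed}=\beta_{k-1}$. While $\|\beta_k-\beta_{\rm fixed}\|\le\epsilon_k$, set $\beta_{k+1}=P(\beta_k,\beta_{\rm fixed})$ and increase $k$ by one.

The convergence proof uses only one property of the algorithm: every iteration has the form
$$
\beta_{k+1}=P(\beta_k,z_k),\qquad \|z_k-\beta_k\|\le\epsilon_k. \tag{3}
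$$
Indeed, $z_k=\beta_k$ in an exact update, and $z_k=\beta_{\rm fixed}$ in an inexact one.

**Remark 2.** As written, one inner loop can be followed directly by another, whose gradient has not yet been computed. An implementation may compute that gradient or force an exact update. Property (3) holds in both cases.

## III. Performance Analysis

Assumptions 1 and 2 are in force throughout this section. We begin with the main result of [1].

**Proposition 1** ([1, Proposition 1]). *Let $D\ge\|\beta_0-\beta^*\|$, let $0<\mu_0<\mu$, and put $\rho:=1-(\mu-\mu_0)/L$. If $\epsilon_k=\frac{\mu_0}{L}\rho^kD$, then the iterates of Algorithm 1 satisfy*
$$
\|\beta_k-\beta^*\|\le\rho^kD\qquad\text{for all }k\ge0. \tag{4}
$$

We will use the first order optimality condition. If $\psi$ is differentiable and $y$ minimizes $\psi+\mathcal R$, then
$$
\langle\nabla\psi(y),u-y\rangle+\mathcal R(u)-\mathcal R(y)\ge0\qquad\text{for all }u. \tag{5}
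$$
To see this, compare $y$ with $y+s(u-y)$, use the convexity of $\mathcal R$, divide by $s$, and let $s\downarrow0$.

**Lemma 1.** *Let $r,\theta\ge0$. If $\|x-\beta^*\|\le r$ and $\|z-x\|\le\theta r$, then*
$$
\|P(x,z)-\beta^*\|\le\Big(1-\kappa+\kappa\theta+\frac{1-\kappa}{2}\,\theta^2\Big)r .
$$

*Proof.* Translate so that $\beta^*=0$. Divide $\mathcal L$ and $\mathcal R$ by $L$, which leaves $P$ unchanged and makes the constants in (2) equal to $\kappa$ and $1$. Put
$$
y=P(x,z),\qquad e=z-x,\qquad g=\nabla\mathcal L(z)-\nabla\mathcal L(0).
$$
We may assume that $y\neq0$, and that $r>0$, since the case $r=0$ follows by letting $r\downarrow0$. Let $t=ry/\|y\|$.

Apply (5) to the minimizer $y$ with $u=0$, and to the minimizer $0$ of (1) with $u=y$. The sum is $\langle x-g-y,y\rangle\ge0$, that is,
$$
r\|y\|\le\langle x-g,t\rangle. \tag{6}
$$

The function $u\mapsto B(u,0)-B(u,z)$ is affine with gradient $g$. Evaluating it at $e+t$ and at $e$, and using (2), we get
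$$
\begin{aligned}
\langle g,t\rangle&=B(e+t,0)-B(e+t,z)-B(e,0)+B(e,z)\\
&\ge\tfrac\kappa2\|e+t\|^2-\tfrac12\|t-x\|^2-\tfrac12\|e\|^2+\tfrac\kappa2\|x\|^2 .
\end{aligned} \tag{7}
$$
Expanding the squares in (7) and substituting into (6) gives
$$
r\|y\|\le\frac{1-\kappa}{2}\big(\|x\|^2+\|t\|^2+\|e\|^2\big)-\kappa\langle e,t\rangle
\le\Big(\frac{1-\kappa}{2}(2+\theta^2)+\kappa\theta\Big)r^2 .
$$
Divide by $r$. ∎

*Proof of Proposition 1.* Take $\theta=\mu_0/L<1$. Since $\theta^2/2\le\theta$, the factor in Lemma 1 is at most $1-\kappa+\theta=\rho$. The bound (4) holds for $k=0$. If it holds for $k$, then (3) and Lemma 1 with $r=\rho^kD$ give it for $k+1$. ∎

It is useful to compare this with an economical form of the usual proof. Inequality (6) is the familiar monotonicity step behind the nonexpansiveness of the proximity operator, so the saving lies in the treatment of the loss. One can obtain the two facts listed in Section I by applying the short argument in [8, Theorem 3.1, (ii)⇒(iv)] once to $\frac L2\|\cdot\|^2-\mathcal L$ and once to $\mathcal L$. That takes an auxiliary function, six instances of (2), and two gradient estimates joined by the triangle inequality. The single display (7) replaces all of this. It uses four instances of (2) and never refers to the gradient at the current iterate.

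The estimate is also sharper. Splitting the step gives the factor $1-\kappa+\theta$, whereas the term linear in $\theta$ in Lemma 1 is only $\kappa\theta$. As a result, the thresholds can be enlarged without changing the bound.

**Proposition 2.** *Let $D$, $\mu_0$ and $\rho$ be as in Proposition 1. Then (4) holds for any thresholds satisfying*
$$
0\le\epsilon_k\le\frac{\mu_0}{\sqrt{\mu L}}\,\rho^kD .
$$

*Proof.* Let $\alpha=\mu_0/\mu<1$ and $\theta=\mu_0/\sqrt{\mu L}=\alpha\sqrt\kappa$. Since $\sqrt\kappa\le(1+\kappa)/2$,
$$
\kappa\theta+\frac{1-\kappa}{2}\theta^2\le\alpha\kappa\Big(\sqrt\kappa+\frac{1-\kappa}{2}\Big)\le\alpha\kappa=\frac{\mu_0}{L}.
$$
The factor in Lemma 1 is again at most $\rho$, and the same induction applies. ∎

These thresholds can be $\sqrt{L/\mu}$ times those of Proposition 1. For the constants used in the synthetic experiment of [1], this factor is $100$.

We now turn to the number of exact updates. For the thresholds of Proposition 1, [1, Proposition 2] asserts that a run converging in $N$ iterations makes at most
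$$
N\,\frac{\log\rho}{\log(1-\kappa)} \tag{8}
$$
exact updates. This assertion is false as stated. Proposition 1 does not depend on it.

**Proposition 3.** *There is a least squares problem satisfying Assumptions 1 and 2, with $\mu$ and $L$ best possible and $D=\|\beta_0-\beta^*\|$, and a choice of $\mu_0\in(0,\mu)$ with the following property. Under the thresholds of Proposition 1, for every $N\ge1$, more than $N/2$ of the first $N$ iterations are exact, while (8) is less than $N/3$.*

The proof is given in Section IV.

**Remark 3.** The count (8) is valid, up to rounding, under an extra hypothesis. Let $\kappa<1$ and $0<\delta<D$, and put $N_\delta:=\log(\delta/D)/\log\rho$. By Proposition 1, distance $\delta$ from $\beta^*$ is reached within $\lceil N_\delta\rceil$ iterations. Suppose in addition that *no inexact update increases the distance to $\beta^*$*. By Lemma 1 with $\theta=0$, each exact update multiplies that distance by at most $1-\kappa$. Hence distance $\delta$ is reached after at most
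$$
\left\lceil\frac{\log(\delta/D)}{\log(1-\kappa)}\right\rceil=\left\lceil N_\delta\,\frac{\log\rho}{\log(1-\kappa)}\right\rceil
$$
exact updates. Algorithm 1 does not enforce the extra hypothesis.

## IV. Numerical Example

*Proof of Proposition 3.* On $\mathbb R^3$, take $\mathcal R=0$ and
$$
\mathcal L(\beta)=\tfrac12\|X\beta\|^2,\qquad X^TX=\operatorname{diag}(20,25,32).
$$
Then $\mu=20$, $L=32$ and $\beta^*=0$. Choose $\beta_0=(0,1,0)$, $D=1$ and $\mu_0=12$, so that
$$
\rho=\tfrac34,\qquad 1-\kappa=\tfrac38,\qquad \epsilon_k=\tfrac38\rho^k .
$$
Since $\rho^3=\frac{27}{64}>\frac38$, the quantity (8) is less than $N/3$.

The iterates have the form $\beta_k=(0,x_k,0)$. An update that uses the gradient at $\beta_j$ sets $x_{k+1}=x_k-\frac{25}{32}x_j$. We claim that every odd iteration $k$ is exact and has $|x_k|=\frac7{32}\rho^{k-1}$.

Iteration $0$ is exact and gives $x_1=\frac7{32}$. Since $|x_1-x_0|=\frac{25}{32}>\frac9{32}=\epsilon_1$, the claim holds for $k=1$.

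Suppose it holds for an odd $k$. That step has length $\ell=\frac{25}{32}|x_k|=\frac{175}{1024}\rho^{k-1}$, and
$$
\epsilon_{k+2}=\tfrac{162}{1024}\rho^{k-1}<\ell<\tfrac{216}{1024}\rho^{k-1}=\epsilon_{k+1}.
$$
Thus iteration $k+1$ is inexact, with $\beta_{\rm fixed}=\beta_k$. It repeats the previous step, so
$$
x_{k+2}=\big(1-\tfrac{50}{32}\big)x_k=-\rho^2x_k .
$$
The inner loop now ends, because $|x_{k+2}-x_k|=2\ell>\epsilon_{k+2}$. Iteration $k+2$ is exact, because $|x_{k+2}-x_{k+1}|=\ell>\epsilon_{k+2}$. This proves the claim.

Iteration $0$ and all odd iterations are therefore exact. Among the first $N$ iterations, they number $1+\lfloor N/2\rfloor>N/2$. ∎

In this example each inexact update overshoots the minimizer and multiplies the distance to it by $18/7$. The situation in Remark 2 never arises, so the example applies to both implementations.

The bound (8) also fails if $N$ is read as the guaranteed count $N_\delta$ and the run stops as soon as $|x_k|\le\delta$. The ratio $|x_k|/\rho^k$ takes only the values $1$, $\frac7{24}$ and $\frac{49}{576}$, all of which exceed $\rho^9$. The run therefore lasts at least $N_\delta-9$ iterations and makes more than $(N_\delta-9)/2$ exact updates. This exceeds (8) once $N_\delta\ge27$.

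## V. Conclusion

For a smooth, strongly convex loss and a convex penalty, the convergence bound of [1] follows from the optimality condition and one evaluation of the quadratic bounds at two translated points. The same inequality permits thresholds larger by a factor of $\sqrt{L/\mu}$. The bound on exact updates in [1] does not hold in general, but it holds up to rounding when $\mu<L$ and inexact updates never increase the distance to the minimizer. We have not determined the worst case number of exact updates without that hypothesis.

## References

[1] B. Zhang, J. Geng, W. Xu, and L. Lai, "Communication efficient distributed learning with feature partitioned data," in *52nd Annual Conference on Information Sciences and Systems (CISS)*, 2018, pp. 1–6.

[2] P. Richtárik and M. Takáč, "Distributed coordinate descent method for learning with big data," *Journal of Machine Learning Research*, vol. 17, pp. 1–25, 2016.

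[3] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," arXiv:1805.09965, 2018.

[4] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," arXiv:1109.2415, 2011.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Springer, 2004.

[6] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," arXiv:1705.04398, 2017.

[7] S. Chewi, "Lectures on optimization," arXiv:2605.07006, 2026.

[8] D. Wachsmuth and G. Wachsmuth, "A simple proof of the Baillon–Haddad theorem on open subsets of Hilbert spaces," arXiv:2204.00282, 2022.

[9] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, no. 3, pp. 538–543, 1993.

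[10] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods with inexact oracle: the strongly convex case," CORE Discussion Paper 2013/16, 2013.
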